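# A Single-Source Criterion for the Scalability of Contracting Multiplex Networks with Delays and Random Disturbances

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Xie and Russo proved that, under a diagonal dominance condition, a multiplex integral protocol rejects polynomial disturbances in a nonlinear delayed network without amplifying the residual disturbances. Their bound contains the largest disturbance over all agents and all times, so it is not uniform in the network size when the disturbances are random and unbounded. We first sharpen it to an agent-by-agent bound. Assuming also bounded in-degree and relative coupling strength at most $\rho<1$, we prove that independent disturbances acting together are, up to a constant, no worse than the most harmful one acting alone. For every $q>0$, this gives a deterministic condition under which $q$-th moments of the peak disturbances bound $q$-th moments of the deviations, uniformly in the network size. The condition is also necessary for the class of all networks with given Jacobian bounds, for agents of dimension at least two and any number of layers. When the Jacobians are bounded, the same critical exponent governs persistent noise, including Lévy noise, except possibly at the exponent itself. If only $\rho$ and the graphs are known, the exact condition is $g\rho^q<1$, where $g$ is the growth rate of the graphs.

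**INDEX TERMS** Nonlinear networks, scalability, multiplex control, time delays, stochastic disturbances

## I. INTRODUCTION

A network is scalable when its response to disturbances admits a bound that does not depend on the number $N$ of agents. Proposition 1 of Xie and Russo [1] gives such a bound for nonlinear delayed networks with several layers of integral action. It measures the residual disturbances $w_j$ by $\max_j\sup_t|w_j(t)|$. For independent amplitudes with a common unbounded law, this quantity diverges with $N$. For white noise it is undefined. Stochastic disturbances are left as an open direction in [1].

The difficulty is real. In Section V, a network satisfies every hypothesis of [1] and is driven by independent disturbances with five finite moments, yet its mean deviation is unbounded in $N$. We determine what must be added to those hypotheses to exclude this.

### A. RELATED WORKS

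*Scalability and disturbance rejection.* Scalable input-to-state stability is studied in [2], with integral action in [3], and with delays in [4]. Learned certificates for delayed discrete-time networks appear in [5], and small-gain theorems for infinite networks in [6]. The multiplex design of [1] is extended to heterogeneous delays and agent-dependent norms in [7], and we do not count these two features as new. All these works treat deterministic inputs.

*Random disturbances.* Contraction theory has stochastic versions [8], [9], which concern a system of fixed dimension. Size dependence is understood in detail for linear networks, such as noisy lattices [10] and platoons with noisy channels [11]. Linear consensus under stable noise is analysed in [12].

The closest probabilistic results concern the recursion $X=\eta+\rho\max_jX_j$ on a tree [13], [14]. Tail thresholds for its finiteness are given in [13], [15], and the critical moment is treated in [16]. Our criterion gives the same threshold in that special case. On a tree, different neighbours carry independent variables. Our graphs may have cycles and shared neighbours, and our couplings may mix averaging with maximisation.

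*Summary.* None of these works identifies which random disturbances a contracting nonlinear network tolerates uniformly in $N$ on general graphs.

### B. STATEMENT OF CONTRIBUTIONS

**(i)** We give an agent-by-agent bound that contains [1, Proposition 1] with the same constants (Proposition 1).

**(ii)** For bounded degree, coupling ratio $\rho<1$ and independent amplitudes, we show that the moments of this bound are comparable to those of the largest single-source contribution (Proposition 2). This is the main result.

**(iii)** We show that the resulting condition is necessary over the class of networks with given Jacobian bounds, for agents of dimension at least two (Proposition 3 and Corollary 1).

**(iv)** For bounded Jacobians, we treat persistent noise above the critical exponent (Proposition 4). When only $\rho$ and the graphs are known, we settle every exponent and allow dependent disturbances (Corollary 2).

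The error coordinates and the matrix measure argument come from [1]. Self-bounding variance estimates [17] and the block decomposition of Hoffmann-Jørgensen [18] are classical. The new step is to close these estimates through the network equations, which removes all dependence on $N$.

Sections II and III fix the notation and the problem. Section IV states the results, and Section V examines two closed-form cases. The main proofs are in the Appendix.

## II. MATHEMATICAL PRELIMINARIES

We fix a vector norm $|\cdot|_p$. For $0<q<\infty$ we write $\|X\|_{L^q}=(\mathbb E|X|_p^q)^{1/q}$. Induced matrix norms and matrix measures are denoted by $\|\cdot\|$ and $\mu(\cdot)$, with subscript $2$ in the Euclidean case. Inequalities between vectors are componentwise.

For each $i\in\{1,\dots,N\}$, let $J_i$ be a set of indices containing $i$. An *envelope* is a collection of nonempty compact convex sets
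$$\mathcal B_i\subseteq\{b\in\mathbb R^N_{\ge0}:\ |b|_1\le1,\ b_j=0\text{ for }j\notin J_i\}.$$
It is *$(D,\rho)$-regular*, where $D\ge2$ and $0<\rho<1$, if $|J_i|\le D$ and $|b|_1\le\rho$ for all $i$ and all $b\in\mathcal B_i$.

For $W\in\mathbb R^N_{\ge0}$, let $V(W)$ be the least nonnegative solution of
$$V_i=\max_{b\in\mathcal B_i}\big[\,b\cdot V+(1-|b|_1)W_i\,\big].\tag{1}$$
This is a Bellman equation. Its least solution is the limit of the iterates started at $0$, which increase and are bounded by $\max_jW_j$. A *supersolution* is a nonnegative vector satisfying (1) with $\ge$ in place of equality.

The *single-source gain* $\Gamma_{ij}\in[0,1]$ is $V_i$ evaluated at the $j$-th unit vector. We put
$$M_i=\max_j\Gamma_{ij}W_j.$$

**Lemma 1.**

(a) Every supersolution dominates $V(W)$.

(b) $V$ is monotone, positively homogeneous and subadditive. Hence $M_i\le V_i(W)\le\sum_j\Gamma_{ij}W_j$.

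(c) $\Gamma_{ii}\ge1-|b|_1$ for every $b\in\mathcal B_i$.

(d) If the envelope is regular, then for each $W$ there is a matrix $G$ with $0\le G_{ij}\le\Gamma_{ij}$, $V(W)=GW$, and $V(W')\ge GW'$ for all $W'\ge0$.

*Proof.* A supersolution dominates every iterate, which gives (a). The iterates are monotone and homogeneous in $W$, and $V(W)+V(W')$ is a supersolution for $W+W'$. This gives (b). Part (c) follows from (1).

For (d), let the rows $b^i$ of a matrix $P$ be maximisers in (1), and put $G=(I-P)^{-1}\operatorname{diag}(1-|b^i|_1)$. Then $V(W)=GW$. Since $(I-P)^{-1}\ge0$, equation (1) for $W'$ gives $V(W')\ge GW'$. Taking unit vectors for $W'$ gives $G_{ij}\le\Gamma_{ij}$. ∎

The following comparison principle is standard.

**Lemma 2.** Let $z_1,\dots,z_N$ be continuous on $[t_0-\tau_{\max},T]$, nonpositive up to time $t_0$, and absolutely continuous afterwards. Suppose that almost everywhere
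$$\dot z_i\le-a_i(t)z_i+\sum_\ell\beta_{i\ell}(t)\,z_{j(\ell)}(t-\tau_\ell(t)).$$
Here the sum is finite, $a_i,\beta_{i\ell}\ge0$ are bounded and measurable, and $0\le\tau_\ell\le\tau_{\max}$. Then $z_i\le0$ throughout.

*Proof.* Let $P(t)=\max_i\sup_{s\le t}\max\{z_i(s),0\}$. Variation of constants gives $P(t)\le C\int_{t_0}^tP$, and Gronwall's inequality gives $P=0$. ∎

We also use the Efron–Stein inequality [17, Theorem 3.1]. Let $Y$ be a square-integrable function of finitely many independent variables, and let $Y^{(j)}$ be any square-integrable function of all but the $j$-th. Then $\operatorname{Var}Y\le\sum_j\mathbb E(Y-Y^{(j)})^2$.

## III. THE SET-UP

We consider a family of networks indexed by $N$. Agent $i$ has state $x_i\in\mathbb R^n$ and obeys
$$\dot x_i=f_i(x_i,t)+u_i+\bar d_i(t)+w_i(t),\qquad t\ge t_0.\tag{2}$$
The disturbance $\bar d_i$ is a polynomial of degree at most $m-1$, where $m\ge1$. The residual $w_i$ is measurable, possibly random, and has finite peak amplitude $W_i=\sup_t|w_i(t)|_p$.

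### A. MULTIPLEX ARCHITECTURE

The protocol has $m$ integral layers:
$$u_i=h_{i,0}+r_{i,1},\qquad\dot r_{i,k}=h_{i,k}+r_{i,k+1}\quad(1\le k\le m),\qquad r_{i,m+1}=0.\tag{3}$$
The set $J_i$ consists of agent $i$ and its neighbours. Agent $i$ has a finite set $\mathcal C_i$ of *channels*. Channel $\ell$ carries the state of an agent $j(\ell)\in J_i$ with a measurable delay $\tau_\ell(t)\in[0,\tau_{\max}]$, and is called *delayed* if $\tau_\ell\not\equiv0$. The couplings are
$$h_{i,k}=h_{i,k}\big(x_i(t),\ (x_{j(\ell)}(t-\tau_\ell(t)))_{\ell\in\mathcal C_i},\ t\big).$$
Leader signals are included in the dependence on $t$.

The functions $f_i$ and $h_{i,k}$ are $C^1$ in the states and measurable in $t$. They and their state derivatives are locally bounded. Initial histories are continuous, and solutions are understood pathwise.

### B. NETWORK SCALABILITY AND CONTROL GOAL

The desired solution $x^*$ is continuous and satisfies $\dot x_i^*=f_i(x_i^*,t)$ for $t\ge t_0$. As in [1], the augmented error is
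$$e_i=\big(x_i-x_i^*,\ r_{i,1}+\bar d_i,\ \dots,\ r_{i,m}+\bar d_i^{(m-1)}\big).$$
Its initial size is $E_i=\sup_{t_0-\tau_{\max}\le s\le t_0}|e_i(s)|_p$.

To model persistent noise, we integrate (2) and replace $\int_{t_0}^tw_i$ by $\omega_i(t)-\omega_i(t_0)$, where $\omega_i$ is a càdlàg process. Its size on the $k$-th unit interval is
$$O_{i,k}=\sup_{0\le s\le1}|\omega_i(t_0+k+s)-\omega_i(t_0+k)|_p .$$
These variables have bounded $q$-th moments for Brownian motion, and for $\alpha$-stable Lévy motion when $q<\alpha$.

**Definition 1.** In both items below, $C,\lambda>0$ must be independent of $N$, and the bound must hold for all $t\ge t_0$.

- The family is *$q$-scalable* if, for all deterministic histories and polynomials and all independent $w_1,\dots,w_N$,
$$\max_i\|x_i(t)-x_i^*(t)\|_{L^q}\le Ce^{-\lambda(t-t_0)}\max_jE_j+C\max_j\|W_j\|_{L^q}.\tag{4}$$
- It is *persistently $q$-scalable* if, whenever the pairs $(E_j,\omega_j)$ are independent across agents,
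$$\max_i\|x_i(t)-x_i^*(t)\|_{L^q}\le Ce^{-\lambda(t-t_0)}\max_j\|E_j\|_{L^q}+C\sup_{j,k}\|O_{j,k}\|_{L^q}.\tag{5}$$

The second property implies the first, and it also allows random polynomial coefficients. In both, the maximum over agents lies outside the expectation. Our goal is to decide when these properties follow from bounds on the Jacobians.

### C. RUNNING EXAMPLE: MULTI-ROBOT FORMATION CONTROL

Let $x_i\in\mathbb R$ be one coordinate of the displacement of robot $i$ from its place in a moving formation. After feedforward of the reference velocity, $f_i=0$ and $x_i^*=0$. We wish to add $m$ integral layers to the feedback
$$\phi_i=-\sigma x_i+\sum_{j\in J_i\setminus\{i\}}\psi\big(x_j(t-\tau_{ij}(t))-x_i(t)\big),\tag{6}$$
where $\sigma>0$, $\psi(0)=0$ and $0<k_-\le\psi'\le k_+$. Unequal slopes model, for instance, a stronger reaction to a closing gap than to an opening one. We ask how many moments the disturbances must have.

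## IV. MAIN METHODOLOGICAL RESULTS

### A. SUFFICIENT CONDITIONS FOR SCALABILITY

Let $A_i$ be the Jacobian of the right-hand side of (2)–(3) with respect to $(x_i,r_{i,1},\dots,r_{i,m})$, with the channel arguments held fixed. Let $B_\ell$ be its Jacobian with respect to channel $\ell$, padded with zero columns to a square matrix.

Agent $i$ carries a norm on $\mathbb R^{n(m+1)}$ with $|z|_p\le|z|_{(i)}\le\kappa|z|_p$. These norms define $\mu(A_i)$, $\|A_i\|$ and $\|B_\ell\|$. The following conditions must hold for all agents, arguments and times. The constants in them, as well as $n,m,\kappa,\tau_{\max}$, are independent of $N$.

- **C1.** Every $h_{i,k}$ vanishes along $x^*$.
- **C2.** $\mu(A_i)+\sum_{\ell\in\mathcal C_i}\|B_\ell\|\le-\sigma<0$.
- **C3.** $\sum_{\ell\in\mathcal C_i\text{ delayed}}\|B_\ell\|\le\underline\sigma$.

At given arguments, the *coupling row* of agent $i$ is the vector with entries
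$$b_j=\frac{1}{-\mu(A_i)}\sum_{\ell\in\mathcal C_i:\ j(\ell)=j}\|B_\ell\|.$$
The network *admits* an envelope if each $\mathcal B_i$ contains all coupling rows of agent $i$. By C2, some envelope is always admitted.

**Proposition 1.** Let C1–C3 hold, and let $V$ be defined by any admitted envelope. Then, for every $i$ and $t\ge t_0$,
$$|x_i(t)-x_i^*(t)|_p\le\kappa e^{-\lambda_0(t-t_0)}\max_jE_j+\frac\kappa\sigma V_i(W),\tag{7}$$
where $\lambda_0>0$ solves $\lambda_0+\underline\sigma(e^{\lambda_0\tau_{\max}}-1)=\sigma$.

**Remark 1.** The hypotheses of [1, Proposition 1] involve a matrix $\bar T$ and constants $\bar\sigma>\underline\sigma$. They imply C1–C3 with
$$|z|_{(i)}=\|\bar T^{-1}\|_p|\bar Tz|_p,\qquad\kappa=\|\bar T\|_p\|\bar T^{-1}\|_p,\qquad\sigma=\bar\sigma-\underline\sigma.$$
Since $V_i(W)\le\max_jW_j$, that result follows from (7), with the same gain and rate.

For random disturbances we add one condition.

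- **C4.** The networks admit $(D,\rho)$-regular envelopes.

Bounded degree is already assumed in [1]. The bound on $\rho$ holds whenever $\sum_\ell\|B_\ell\|\le\bar b$, with $\rho=\bar b/(\bar b+\sigma)$. In particular, it follows from C2 and C3 when all channels are delayed.

For the chosen envelopes, define
$$\chi_q=\sup_N\max_i\Big(\sum_j\Gamma_{ij}^q\Big)^{1/q}.$$

**Proposition 2.** Consider a $(D,\rho)$-regular envelope and independent amplitudes $W_1,\dots,W_N$.

(a) For every $q>0$ there is $K_q$, depending only on $q,D,\rho$, such that
$$\max_i\|M_i\|_{L^q}\le\max_i\|V_i(W)\|_{L^q}\le K_q\max_i\|M_i\|_{L^q}\le K_q\chi_q\max_j\|W_j\|_{L^q}.\tag{8}$$
For $q\ge1$ one can take $K_q=2q\big(1+25D(4D)^{1/q}(1-\rho)^{-2}\big)$.

(b) Let $\beta>0$ satisfy $\mathbb P(M_i>\beta)\le1/(4D)$ for all $i$. Then, for all $i$, all integers $k\ge1$ and all $u\ge0$,
$$\mathbb P\Big(V_i(W)>k\Big(\frac{25D\beta}{(1-\rho)^2}+u\Big)\Big)\le2^{-k}+\mathbb P(M_i>u).$$

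(c) Consequently, C1–C4 and $\chi_q<\infty$ imply $q$-scalability.

**Remark 2.** Each column of $\Gamma$ solves a deterministic problem in which only one agent is disturbed. The amplitudes need not have a common law, and the disturbances need not have zero mean. Part (b) needs no moments: the variables $V_i(W)$ are bounded in probability, uniformly in $i$ and $N$, exactly when the $M_i$ are.

### B. NECESSITY AND PERSISTENT NOISE

The next result shows that, up to constants, $V_i(W)$ is attained by an actual multiplex network.

**Proposition 3.** Fix a family of $(D,\rho)$-regular envelopes, $\sigma>0$, $m\ge1$ and $n\ge2$. There is a family of delay-free networks with $x^*=0$, smooth time-periodic couplings and uniformly bounded Jacobians, which satisfies C1–C4 with these data and has the following properties.

(a) There are a sinusoid $w^0$ with $|w^0(t)|_2=1$ and a constant $c=c(m,\sigma,\rho)>0$ such that, for every $W\ge0$, the disturbances $w_j=W_jw^0$ with zero histories and $\bar d=0$ give
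$$\liminf_{t\to\infty}|x_i(t)|_2\ge cV_i(W)-1\quad\text{for all }i.\tag{9}$$

(b) For $p=2$, any constant $C$ in (4) satisfies $C\ge c\chi_q$.

(c) If $\chi_q=\infty$, there is one law with finite $q$-th moment, the same for all $N$, such that independent amplitudes with this law give
$$\sup_N\max_i\liminf_{t\to\infty}\|x_i(t)\|_{L^q}=\infty.$$

Propositions 2 and 3 combine into the following criterion.

**Corollary 1.** Fix a family of $(D,\rho)$-regular envelopes, $m\ge1$, $n\ge2$ and $q>0$. Every family of networks satisfying C1–C4 with these envelopes is $q$-scalable if and only if $\chi_q<\infty$.

**Remark 3.** As with converse small-gain theorems, necessity refers to the class. An individual network can behave better than its Jacobian bounds indicate.

**Proposition 4.** Let C1–C4 hold, and suppose $\|A_i\|\le L$ uniformly. If $\chi_{q'}<\infty$ for some $0<q'<q$, then the family is persistently $q$-scalable.

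**Remark 4.** Let $q_*=\inf\{q>0:\chi_q<\infty\}$. For the class in Corollary 1 with bounded Jacobians, persistent $q$-scalability holds when $q>q_*$. It fails whenever $\chi_q=\infty$, and so for all $q<q_*$. The only case we leave open is $q=q_*$ with $\chi_{q_*}<\infty$.

That case does not arise when only row sums are known, as in [1]. Let $\operatorname{dist}(i,j)$ be the least length of a chain $i=i_0,\dots,i_R=j$ with $i_{k+1}\in J_{i_k}$, or $\infty$ if there is none. Define
$$g_R=\sup_N\max_i\big|\{j:\operatorname{dist}(i,j)=R\}\big|,\qquad g=\inf_{R\ge1}g_R^{1/R}.$$

**Corollary 2.** Fix a family of graphs with $|J_i|\le D$, and fix $\rho\in(0,1)$, $m\ge1$, $n\ge2$ and $q>0$. All families of networks on these graphs that satisfy C1–C4 with this $\rho$ are $q$-scalable if and only if
$$g\rho^q<1.\tag{10}$$
Among networks with uniformly bounded $\|A_i\|$, the same condition characterises persistent $q$-scalability. Both sufficiency statements also hold for $n=1$ and under arbitrary dependence between agents.

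**Remark 5.** Since $g\le D$, condition (10) holds for every $q>\ln D/\ln(1/\rho)$. Thus, under C1–C4 with bounded Jacobians, Itô noise with uniformly bounded diffusion coefficients produces deviations whose moments are all bounded uniformly in $N$. The coefficients may depend on the state, and the noises may be correlated.

### C. RUNNING EXAMPLE: MULTI-ROBOT FORMATION CONTROL (CONTINUED)

We add the layers using the classical disturbance observer structure; see, for example, [19].

**Lemma 3.** Let $f_i=0$ and $x^*=0$. Let $\phi_i$ have the same arguments and regularity as $h_{i,k}$, and suppose $\mu_2(\partial\phi_i/\partial x_i)\ge-\bar a$ for some $\bar a>0$. Put $\gamma=\bar a+1$, write $(s+\gamma)^m=\sum_{k=0}^mc_ks^{m-k}$, set $c_{m+1}=0$, and choose
$$h_{i,k}=c_k\phi_i-c_{k+1}x_i.$$
Then $\dot x_i=\phi_i+\tilde w_i$, where $\tilde w_i$ is the output of the stable filter $s^m/(s+\gamma)^m$ driven by $w_i$. Moreover, in a norm independent of $i$ and $N$,
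$$\mu(A_i)=\mu_2(\partial\phi_i/\partial x_i),\qquad\|B_\ell\|=\|\partial_\ell\phi_i\|_2,$$
where $\partial_\ell$ is the derivative with respect to channel $\ell$.

Apply the lemma to (6) on graphs of bounded degree. Then C1–C4 hold for every $m$, with bounded Jacobians and
$$\mathcal B_i=\Big\{\frac{k}{\sigma+|k|_1}:\ k\in[k_-,k_+]^{J_i\setminus\{i\}}\Big\}.$$

*Planar formations.* Suppose the desired positions are at least $d_0$ apart, and linked robots are at most $d_1$ apart. Comparing areas gives $g_R\le(1+2Rd_1/d_0)^2$, so $g\le1$. The formation is persistently $q$-scalable for every $q>0$.

*Hierarchical formations.* Take complete binary trees of all depths, in which each robot reads its two children. For a descendant $j$ of $i$, equation (1) gives
$$\Gamma_{ij}=\vartheta^{\operatorname{dist}(i,j)}\Gamma_{jj},\qquad\vartheta=\frac{k_+}{\sigma+k_++k_-},$$
and $1-\rho\le\Gamma_{jj}\le1$. The other off-diagonal gains vanish. Hence $\chi_q<\infty$ exactly when $2\vartheta^q<1$.

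For $\sigma=1$, $k_-=2$ and $k_+=7$, we get $\vartheta=0.7$ and $q_*\approx1.94$. So finite variance suffices for independent noise. Row sums alone give $\rho=14/15$, and (10) would then require more than ten moments.

## V. VALIDATION

Both checks in this section are analytical.

*The conditions of [1] alone do not suffice.* On complete binary trees, take $n=m=1$, $f_i=0$, $x^*=0$, $t_0=0$ and
$$h_{i,0}=-\tfrac32x_i+\tfrac\rho2\Psi_i,\qquad h_{i,1}=-\tfrac12x_i+\tfrac\rho2\Psi_i.$$
At the leaves, $\Psi_i=0$. If $i$ has children $j,k$, then for a constant $\tau>0$,
$$\Psi_i=\ln\frac{\cosh x_j(t-\tau)+\cosh x_k(t-\tau)}2.$$
With $\bar T=\begin{bmatrix}1&-1\\0&1\end{bmatrix}$, we find
$$\bar TA_i\bar T^{-1}=\begin{bmatrix}-1&0\\-\frac12&-\frac12\end{bmatrix},\qquad\bar TB_\ell\bar T^{-1}=\frac\rho2\,\partial_\ell\Psi_i\begin{bmatrix}0&0\\1&1\end{bmatrix}.$$
Since $\sum_\ell|\partial_\ell\Psi_i|\le1$, the hypotheses of [1, Proposition 1] hold with $p=1$, $\bar\sigma=1/2$ and $\underline\sigma=\rho/2$.

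Take zero histories, $\bar d=0$ and $w_i=W_i(\cos t+\sin t)/\sqrt2$. Then $r_{i,1}-x_i=-W_i\sin t/\sqrt2$, and
$$\dot x_i=-\tfrac12x_i+\tfrac\rho2\Psi_i+W_i\cos t/\sqrt2 .$$
Let $X_i=\liminf_{T\to\infty}T^{-1}\int_0^T|x_i|$. As $\Psi_i\ge0$, the state $x_i$ dominates a function that converges to a sinusoid of amplitude $\sqrt{2/5}\,W_i$. Hence $X_i\ge\sqrt{2/5}\,W_i/\pi\ge W_i/5$.

The states are bounded by (7), and $\Psi_i\ge|x_j(t-\tau)|-\ln4$. Averaging the differential equation therefore gives $X_i\ge\rho(X_j-\ln4)$ for each child $j$. At the root $o$,
$$X_o\ge\tfrac15\max_j\rho^{\operatorname{dist}(o,j)}W_j-\frac{\rho\ln4}{1-\rho}.$$

Let $\rho=0.9$, and let the amplitudes be independent with $\mathbb P(W_j>u)=u^{-6}$ for $u\ge1$. Since $2\cdot0.9^6>1$, the maximum tends to infinity in probability as the depth grows. By Fatou's lemma, $\limsup_t\mathbb E|x_o(t)|\ge\mathbb EX_o\to\infty$, although $\mathbb EW_j^5<\infty$.

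*Independence cannot be dropped from Proposition 2.* Return to the hierarchical example with $\vartheta=0.7$, for which $\chi_2<\infty$. At each internal node of the tree of depth $R$, choose independently and uniformly between the admissible rows $(0.7,0.2)$ and $(0.2,0.7)$. Let $G_j$ be the product of the weights from the root to leaf $j$. Then $\mathbb EG_j^2=0.265^R$ and $\sum_jG_j^2=0.53^R$.

Set $W_j=G_j/0.265^{R/2}$ at the leaves and $W_j=0$ elsewhere. Then $\|W_j\|_{L^2}\le1$, but
$$V_o(W)\ge\sum_jG_jW_j=1.06^{R/2}.$$
By (9), a multiplex network with this envelope amplifies these dependent disturbances without bound.

## VI. CONCLUSIONS AND FUTURE WORK

For contracting multiplex networks with regular envelopes, the $q$-th moment response to independent disturbances is controlled by the $q$-th power sums of the single-source gains. Over the class of networks with a given envelope, this criterion is exact. Two questions remain open here: persistent noise at $q=q_*$ when $\chi_{q_*}<\infty$, and noise whose intensity grows with the state.

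## APPENDIX

### A. PROOF OF PROPOSITION 1

Write $\iota v=(v,0,\dots,0)$. By C1 and $\bar d_i^{(m)}=0$, the mean value formula gives
$$\dot e_i=\hat A_ie_i+\sum_{\ell\in\mathcal C_i}\hat B_\ell\,e_{j(\ell)}(t-\tau_\ell)+\iota w_i.$$
Hats denote averages over the segment joining the desired and the actual arguments.

Let $\hat a_i$ and $\hat\beta_\ell$ be the averages of $-\mu(A_i)$ and $\|B_\ell\|$. By convexity, $\mu(\hat A_i)\le-\hat a_i$ and $\|\hat B_\ell\|\le\hat\beta_\ell$. The row $\hat b_j=\sum_{\ell:j(\ell)=j}\hat\beta_\ell/\hat a_i$ is a weighted average of coupling rows. Hence
$$\hat b\in\mathcal B_i,\qquad\hat a_i(1-|\hat b|_1)\ge\sigma,\qquad\sum_{\ell\text{ delayed}}\hat\beta_\ell\le\underline\sigma.\tag{11}$$
Almost everywhere,
$$\frac d{dt}|e_i|_{(i)}\le-\hat a_i|e_i|_{(i)}+\sum_\ell\hat\beta_\ell\,|e_{j(\ell)}(t-\tau_\ell)|_{(j(\ell))}+\kappa W_i.\tag{12}$$

From (11) and (1),
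$$-\hat a_i+\sum_\ell\hat\beta_\ell e^{\lambda_0\tau_\ell}\le-\sigma+\underline\sigma(e^{\lambda_0\tau_{\max}}-1)=-\lambda_0,$$
$$-\hat a_i(V_i-\hat b\cdot V)\le-\hat a_i(1-|\hat b|_1)W_i\le-\sigma W_i.$$
So the right-hand side of (7) satisfies the reverse of (12). It also dominates $|e_i|_{(i)}$ on the initial interval. Lemma 2, applied to the difference, bounds $|e_i|_{(i)}$ on the interval of existence. This excludes finite escape and proves (7). ∎

### B. PROOF OF PROPOSITION 2

Write $Z_i=V_i(W)$, and let $\beta$ be as in (b). Let $S\ge0$ be the least number such that $\mathbb P(Z_i\le S)\ge1/2$ for all $i$. We first prove
$$S\le\frac{25D\beta}{(1-\rho)^2}.\tag{13}$$

*Step 1: truncation and variance.* For each agent $i$, define
$$W^i_j=W_j\mathbf 1\{\Gamma_{ij}W_j\le\beta\},\qquad Y_i=V_i(W^i).$$
Then $Y_i\le\min\{Z_i,N\beta\}$, and $Y_i=Z_i$ on $\{M_i\le\beta\}$.

Let $Y_i^{(j)}$ be the value obtained by replacing $W^i_j$ with zero. Lemma 1(d), applied at $W^i$, gives
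$$0\le Y_i-Y_i^{(j)}\le G_{ij}W^i_j\le\beta,\qquad\sum_j\big(Y_i-Y_i^{(j)}\big)\le Y_i.$$
By the Efron–Stein inequality, $\operatorname{Var}Y_i\le\beta\bar Y$, where $\bar Y=\max_k\mathbb EY_k$. If $\bar Y=0$ then $S=0$, so assume $\bar Y>0$.

For an index attaining $\bar Y$, we have $\mathbb P(Y_i\le S)\ge1/2$. Chebyshev's inequality then gives
$$\bar Y\le S+\sqrt{2\beta\bar Y}.\tag{14}$$

*Step 2: one use of the network equation.* Fix $i$. For each $k\in J_i$, the events
$$\{M_k>\beta\}\qquad\text{and}\qquad\{Y_k>\bar Y+2\sqrt{D\beta\bar Y}\}$$
each have probability at most $1/(4D)$. So, with probability at least $1/2$, none of them occurs for any $k\in J_i$.

On that event, $Z_k\le\bar Y+2\sqrt{D\beta\bar Y}$ for all $k\in J_i$. Also, by Lemma 1(c), $(1-|b|_1)W_i\le M_i\le\beta$ for all $b\in\mathcal B_i$. Substituting in (1), and using the minimality of $S$, yields
$$S\le\rho\bar Y+2\sqrt{D\beta\bar Y}+\beta.\tag{15}$$

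*Step 3: closing the estimate.* Put $y=\sqrt{\bar Y/\beta}$. Since $D\ge2$, (14) and (15) give $(1-\rho)y^2\le3\sqrt D\,y+1$. Hence $y\le4\sqrt D/(1-\rho)$. Inserting this in (15) proves (13).

*Step 4: tails.* Fix $i$. For a set $I$ of indices, let $Z(I)$ be the value of $V_i$ when all amplitudes outside $I$ are set to zero. Put $j_0=0$. Let $j_{k+1}$ be the first $j>j_k$ with $Z((j_k,j])>S$, and $\infty$ if there is none.

The event $\{j_k=j\}$ depends only on $W_1,\dots,W_j$. On it, $j_{k+1}<\infty$ requires $Z((j,N])>S$. That event is independent of $W_1,\dots,W_j$ and has probability at most $\mathbb P(Z_i>S)\le1/2$. Therefore $\mathbb P(j_k<\infty)\le2^{-k}$.

A completed block without its last index has value at most $S$, and so does the final incomplete block. By subadditivity,
$$Z_i\le\sum_{k\ge0}\mathbf 1\{j_k<\infty\}\Big(S+\max_{j>j_k}\Gamma_{ij}W_j\Big),\tag{16}$$
where an empty maximum is zero. On $\{j_k=\infty\}$ this gives $Z_i\le k(S+M_i)$. Together with (13), this proves (b).

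*Step 5: moments.* The first inequality in (8) is Lemma 1(b). The last follows from $M_i^q\le\sum_j\Gamma_{ij}^qW_j^q$.

For the middle inequality, we may assume $0<\max_i\|M_i\|_{L^q}<\infty$. By Markov's inequality, $\beta=(4D)^{1/q}\max_i\|M_i\|_{L^q}$ is admissible in (13). Conditioning on $j_k$ shows that the $k$-th term of (16) has $q$-th moment at most $2^{-k}\mathbb E(S+M_i)^q$.

For $q\ge1$, Minkowski's inequality gives
$$\|Z_i\|_{L^q}\le\frac{S+\|M_i\|_{L^q}}{1-2^{-1/q}}\le2q\big(S+\|M_i\|_{L^q}\big).$$
For $q<1$, subadditivity of $u\mapsto u^q$ gives $\mathbb EZ_i^q\le2(S^q+\mathbb EM_i^q)$. In both cases, (13) completes (a). Part (c) follows from (7) and (8). ∎

### C. PROOF OF LEMMA 3

Drop the index $i$. Put $\eta_k=r_k+\bar d^{(k-1)}-c_kx$ for $1\le k\le m$, and $\eta_{m+1}=0$. Substitution gives
$$\dot x=\phi+\eta_1+w,\qquad\dot\eta_k=\eta_{k+1}-c_k(\eta_1+w).$$
So $\tilde w=\eta_1+w$ is the stated filter output.

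Let $H$ be the matrix of the unforced $\eta$-system. Its only eigenvalue is $-\gamma<-\bar a$, and the system is observable from $\eta_1$. Therefore
$$|\eta|_*=\int_0^\infty e^{\bar as}\,|(e^{Hs}\eta)_1|_2\,ds$$
is a norm. Its derivative along $\dot\eta=H\eta$ equals $-\bar a|\eta|_*-|\eta_1|_2$. We use the norm $|x|_2+|\eta|_*$, multiplied by a constant so that it dominates $|e|_p$.

With $P=\partial\phi/\partial x$, the matrix $A$ acts as $(x,\eta)\mapsto(Px+\eta_1,H\eta)$. Along its flow, the upper right derivative of $|x|_2+|\eta|_*$ is at most
$$\mu_2(P)|x|_2-\bar a|\eta|_*\le\mu_2(P)\big(|x|_2+|\eta|_*\big).$$
Hence $\mu(A)\le\mu_2(P)$. Equality holds because $\{\eta=0\}$ is invariant. Finally, $B_\ell$ acts as $(x,\eta)\mapsto((\partial_\ell\phi)x,0)$, so its norm is $\|\partial_\ell\phi\|_2$. ∎

### D. PROOF OF PROPOSITION 3

*Construction.* Put $a(b)=\sigma/(1-|b|_1)$ and $\bar a=\sigma/(1-\rho)$. Give agent $i$ one undelayed channel for each $j\in J_i$, and define
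$$F_i(y_0,y)=\max_{b\in\mathcal B_i}a(b)\,(b\cdot y-y_0).$$
Its gradient lies almost everywhere in the compact set $\mathcal K_i=\{a(b)(-1,b):b\in\mathcal B_i\}$. This set is convex. Indeed, a convex combination of its points has the form $a(-1,b)$ with $b\in\mathcal B_i$ and $a(1-|b|_1)=\sigma$.

Mollify $F_i$ at a small scale and subtract the value at the origin. This gives a smooth $\tilde F_i$ with
$$\tilde F_i(0)=0,\qquad|\tilde F_i-F_i|\le\sigma,\qquad\nabla\tilde F_i\in\mathcal K_i.$$

The integral layers reject constant inputs, so we work along a rotating direction. Let $\nu(t)=(\cos t,\sin t,0,\dots,0)^{\mathsf T}$, and let $\Omega$ be a constant skew matrix with $\dot\nu=\Omega\nu$. Apply Lemma 3 to
$$\phi_i=\Omega x_i-\bar a(I-\nu\nu^{\mathsf T})x_i+\nu\,\tilde F_i\big(\nu^{\mathsf T}x_i,\ (\nu^{\mathsf T}x_j)_{j\in J_i}\big).$$
At each point there is $b\in\mathcal B_i$ such that $\mu_2(\partial\phi_i/\partial x_i)=-a(b)$ and the channel from $j$ has norm $a(b)b_j$. Hence C1–C4 hold with the prescribed envelopes, and the Jacobians are uniformly bounded.

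*Proof of (a).* The filter of Lemma 3 has gain $c'=(1+\gamma^2)^{-m/2}$ at frequency $1$. Let $\varphi$ be its phase there, and take $w^0(t)=\nu(t-\varphi)$. Then $\tilde w_i=c'W_i\nu+o(1)$ as $t\to\infty$. So $y_i=\nu^{\mathsf T}x_i$ satisfies
$$\dot y_i=\tilde F_i(y_i,y)+c'W_i+o(1).$$

Let $c=c'/\sigma$ and $v=cV(W)$. Let $b^i$ be a maximiser in (1), and put $a_i=a(b^i)$. Then $a_i(b^i\cdot v-v_i)+c'W_i=0$. Since $\tilde F_i\ge F_i-\sigma$, the difference $z=v-y$ obeys
$$\dot z_i\le-a_iz_i+a_i\,b^i\cdot z+\sigma+o(1).$$
Recall that $a_i(1-|b^i|_1)=\sigma$. For any $\varepsilon>0$, Lemma 2 started at a sufficiently late time gives $z_i\le1+\varepsilon+C'e^{-\sigma t}$ for some $C'$. This proves (9).

*Proof of (b).* Let the amplitudes be independent, equal to $\varepsilon^{-1/q}$ with probability $\varepsilon$ and zero otherwise. Then $\|W_j\|_{L^q}=1$. By (9) and Fatou's lemma,
$$\liminf_{t\to\infty}\mathbb E|x_i(t)|_2^q\ge\sum_j\varepsilon(1-\varepsilon)^{N-1}\big(c\Gamma_{ij}\varepsilon^{-1/q}-1\big)_+^q.$$
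As $\varepsilon\to0$, the right-hand side tends to $c^q\sum_j\Gamma_{ij}^q$.

*Proof of (c).* For each $k\ge1$, choose a network of size $N_k$ and an agent $i_k$ in it with $\sum_j\Gamma_{i_kj}^q\ge4^k$. Let each agent independently draw label $k$ with probability $\pi_k=2^{-k}/N_k$, and no label with the remaining probability. Its amplitude is $N_k^{1/q}$ if it draws label $k$, and zero if it draws none. Then $\mathbb EW_j^q=1$.

In the network of size $N_k$, the events "only agent $j$ draws label $k$" are disjoint. Each has probability $\pi_k(1-\pi_k)^{N_k-1}\ge\pi_k/2$. Thus $\mathbb EM_{i_k}^q\ge2^{k-1}$. The claim follows from $V_i(W)\ge M_i$, (9) and Fatou's lemma. ∎

### E. PROOF OF PROPOSITION 4

*Step 1: enlarging the envelope.* Put $\delta=q'/q\in(0,1)$ and $\theta=\rho^{\delta-1}>1$. The envelope $(\theta\mathcal B_i)$ is $(D,\rho^\delta)$-regular. Mark its associated quantities with a superscript $\theta$.

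Fix $j$, and let $u_i=\min\{1,(\Gamma_{ij}/(1-\rho))^\delta\}$. By Lemma 1(c), $u_j=1$, so $\theta b\cdot u+1-\theta|b|_1\le u_j$ for $b\in\mathcal B_j$. For $i\ne j$ and $b\in\mathcal B_i$, Hölder's inequality and (1) give
$$\theta\sum_kb_k\Gamma_{kj}^\delta\le\theta\rho^{1-\delta}\Big(\sum_kb_k\Gamma_{kj}\Big)^\delta\le\Gamma_{ij}^\delta.$$
Since also $\theta b\cdot u\le1$, we get $\theta b\cdot u\le u_i$. Thus $u$ is a supersolution for the enlarged envelope and the $j$-th unit vector. Therefore $\Gamma^\theta_{ij}\le u_i$, and
$$(\chi_q^\theta)^q\le(1-\rho)^{-q'}\chi_{q'}^{q'}<\infty.\tag{17}$$

*Step 2: a pathwise bound with fading memory.* Choose $0<\lambda\le\min\{1,\sigma/2\}$ such that $e^{\lambda\tau_{\max}}\sigma/(\sigma-\lambda)\le\theta$. Let $\xi_i=0$ before $t_0$, and afterwards let
$$\xi_i(t)=\omega_i(t)-\omega_i(t_0)-\int_{t_0}^t\xi_i(s)\,ds.$$
Then $y_i=e_i-\iota\xi_i$ is absolutely continuous for $t\ge t_0$. In the notation of Appendix A,
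$$\dot y_i=\hat A_iy_i+\sum_\ell\hat B_\ell\,(y_{j(\ell)}+\iota\xi_{j(\ell)})(t-\tau_\ell)+(\hat A_i+I)\iota\xi_i.$$

Fix $T\ge t_0$, and set
$$U_j=\kappa e^{-\lambda(T-t_0)}E_j+\kappa\sup_{t_0\le t\le T}e^{-\lambda(T-t)}|\xi_j(t)|_p.$$
Omitting the indices of the agent norms, we have almost everywhere on $[t_0,T]$
$$\frac d{dt}|y_i|\le-\hat a_i|y_i|+\sum_\ell\hat\beta_\ell\Big(|y_{j(\ell)}(t-\tau_\ell)|+U_{j(\ell)}e^{\lambda(T-t+\tau_\ell)}\Big)+(L+1)U_ie^{\lambda(T-t)}.\tag{18}$$

Let $K=2+2(L+1)/\sigma$ and $Z=KV^\theta(U)/(1-\rho^\delta)$. By (1), $Z_i\ge\theta\,\hat b\cdot Z+KU_i$. Since $\hat a_i\ge\sigma$, the choices of $\lambda$ and $K$ give
$$(\hat a_i-\lambda)(Z_i-U_i)\ge e^{\lambda\tau_{\max}}\hat a_i\,\hat b\cdot Z+(L+1)U_i.$$
So $(Z_i-U_i)e^{\lambda(T-t)}$ satisfies the reverse of (18). It dominates $|y_i|$ on the initial interval, because $Z_i\ge2U_i$. Lemma 2 gives $|y_i(T)|\le Z_i-U_i$, and hence
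$$|e_i(T)|_p\le\frac K{1-\rho^\delta}V_i^\theta(U).\tag{19}$$

*Step 3: moments of $U_j$.* Let $t_k=t_0+k$. For $t\in[t_k,t_{k+1}]$,
$$\xi_j(t)=e^{-(t-t_k)}\xi_j(t_k)+\omega_j(t)-\omega_j(t_k)-\int_{t_k}^te^{-(t-s)}\big(\omega_j(s)-\omega_j(t_k)\big)ds.$$
Thus $|\xi_j(t)|_p\le e^{-(t-t_k)}|\xi_j(t_k)|_p+2O_{j,k}$. Iterating gives $|\xi_j(t)|_p\le2e\sum_{l=0}^ke^{-(k-l)}O_{j,l}$. With $k_T=\lfloor T-t_0\rfloor$ and $\lambda\le1$, it follows that
$$U_j\le\kappa e^{-\lambda(T-t_0)}E_j+2e^2\kappa\sum_{l=0}^{k_T}e^{-\lambda(k_T-l)}O_{j,l}.$$
By Minkowski's inequality, or by subadditivity when $q<1$, $\|U_j\|_{L^q}$ is bounded by the right-hand side of (5) at time $T$.

The $U_j$ are independent. Proposition 2(a) for the enlarged envelope, together with (17) and (19), proves (5). ∎

### F. PROOF OF COROLLARY 2

Every network in the class admits the full envelope, which consists of all $b\ge0$ supported on $J_i$ with $|b|_1\le\rho$. For this envelope,
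$$\Gamma_{ij}=\rho^{\operatorname{dist}(i,j)}.$$
Indeed, the right-hand side is a supersolution. Conversely, $\Gamma_{jj}=1$ and $\Gamma_{ij}\ge\rho\Gamma_{kj}$ for $k\in J_i$.

Splitting shortest chains shows that $g_{R+R'}\le g_Rg_{R'}$. By Fekete's lemma, $g_R^{1/R}\to g$. So (10) implies $\chi_q^q\le\sum_{R\ge0}g_R\rho^{qR}<\infty$.

Now suppose $\chi_q<\infty$. If $\operatorname{dist}(i,j)=R$, the $R+1$ agents on a shortest chain give $\sum_k\Gamma_{ik}^q\Gamma_{kj}^q\ge(R+1)\rho^{qR}$. Summing over these $j$ gives
$$(R+1)\,g_R\,\rho^{qR}\le\chi_q^{2q}.$$
Hence $g_R\rho^{qR}<1$ for large $R$, which implies (10).

So (10) is equivalent to $\chi_q<\infty$. Since it is an open condition in $q$, Corollary 1 and Propositions 3 and 4 give both equivalences. Their sufficiency parts do not use $n\ge2$.

It remains to remove independence under (10). Choose $\delta\in(0,1)$ with $g\rho^{\delta q}<1$, and put
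$$u_i=\max_j\rho^{\delta\operatorname{dist}(i,j)}W_j.$$
Then $W_i\le u_i$, and $u_k\le\rho^{-\delta}u_i$ for $k\in J_i$. So $u/(1-\rho^{1-\delta})$ is a supersolution of (1). For any joint law,
$$\mathbb EV_i(W)^q\le(1-\rho^{1-\delta})^{-q}\Big(\sum_{R\ge0}g_R\rho^{\delta qR}\Big)\max_j\mathbb EW_j^q.$$
With (7), this gives (4).

Estimate (19) does not use independence. Its envelope is the full envelope with parameter $\rho^\delta$, which again satisfies (10). The same argument, applied to $V^\theta(U)$, gives (5). ∎
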